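# Self-Financing Interventions in Coupled-Activity Network Games: When Sustainability Pays for Itself

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a planner can reduce unsustainable production in a network of cultivators without hurting any of them and without spending money. The setting is the coupled-activity game with which Parasnis and Amin model forestry. It has a substitutability parameter $\beta$, an intra-activity network effect $\delta$, and a weaker cross-activity effect $\mu$. Their zero-budget policy balances premiums against penalties per unit of effort. We show that it runs a cash deficit whenever their condition for protecting all cultivators holds.

We then determine when a self-financing reform without losers exists, for connected networks whose cultivators initially face common prices and engage in both activities. Here a reform lowers some cultivator's unsustainable effort and raises no one's. If $\mu\ge\beta\delta$, such a reform exists exactly when $\mu>\beta\delta$ and the unsustainable good is the better paid. If $\mu<\beta\delta$, one always exists when the sustainable good is better paid, and one exists at equal prices exactly when a spectral index exceeds $2$. When $\mu<\beta\delta$ and the sustainable good is worse paid, only large reforms can work, and they do so up to a threshold price gap. We compute this threshold on regular networks and find its exact maximum over all networks. In particular, for $\mu\le\beta\delta$ no network can overcome a price ratio of $0.847$ or less.

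Finally, for $\mu\le\beta\delta$ and heterogeneous prices, one minimum cut approximates the cheapest policy without losers under individual caps on unsustainable effort, to any additive accuracy.

## 1 Introduction

Policies against agricultural deforestation commonly combine premiums for certified production with penalties for encroaching on protected forests. It is tempting to pay the premiums out of the penalties. Parasnis and Amin [1] study this idea in a network game among cultivators. They show that a sufficiently large shift of the per-unit price from the unsustainable good to the sustainable good suppresses unsustainable effort and lowers no cultivator's utility. Since the sum of the two prices is unchanged, they describe the shift as needing no external budget.

Two features of such a policy motivate this article.

1. ***Payments depend on effort.*** The planner pays the premium on every unit of sustainable effort and collects the penalty on every unit of unsustainable effort. A successful policy enlarges the first quantity and shrinks the second, so equal rates do not balance the books.
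2. ***Spillovers leave a surplus unused.*** Cultivators ignore the benefit that their effort brings to their neighbors. A policy that corrects this could conceivably finance itself.

We therefore ask: *when can prices be changed so that unsustainable effort falls, no cultivator loses, and the planner pays out no more than it collects?*

The main technical obstacle is that "no cultivator loses" is a system of $n$ non-convex constraints. First-order conditions do not settle the question: in the case of most practical interest, every small reform fails, and yet a large one may succeed. We address this with an exact decomposition of the planner's outlay, and with a change of variables that makes the outlay submodular.

### Our Contributions

All our results assume a stable game in which every cultivator initially engages in both activities (Assumptions 1 and 2). Items 2 and 3 concern connected networks with common pre-intervention prices.

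1. ***The cost of redistribution:*** Under the sufficiency condition of [1], the zero-budget policy always needs outside money (Proposition 1).
2. ***Conditions for self-financing:*** We give necessary and sufficient conditions in all cases but one (Theorem 1). They involve the sign of $\beta\delta-\mu$, the sign of the price difference, and, at equal prices, one eigenvalue.
3. ***The largest surmountable price gap:*** In the remaining case, $\mu<\beta\delta$ and the sustainable good is worse paid. We show that reforms must be large and that they exist up to a threshold gap. We bound the threshold on every network and show that regular networks are extremal (Theorem 2).
4. ***Computation:*** For $\mu\le\beta\delta$, we give an additive approximation scheme for the cheapest policy without losers under individual effort caps (Theorem 3).

*Notation:* Vector inequalities hold entry-wise, and $v>0$ means that every entry is positive. We write $\mathbf 1$ for the all-ones vector, $\rho(\cdot)$ for the spectral radius, and $X\succeq Y$ if $X-Y$ is positive semidefinite.

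## 2 Intervention Design Problem

There are $n\ge2$ cultivators on a connected simple undirected graph with adjacency matrix $G=(g_{ij})$. Cultivator $i$ chooses a sustainable effort $x_i^A\ge0$ and an unsustainable effort $x_i^B\ge 0$. As in [1, 2], its utility is

$$
\begin{aligned}
u_i={}&p_i^Ax_i^A+p_i^Bx_i^B-\tfrac12(x_i^A)^2-\tfrac12(x_i^B)^2-\beta x_i^Ax_i^B\\
&+\sum_j g_{ij}\big[\delta(x_i^Ax_j^A+x_i^Bx_j^B)+\mu(x_i^Ax_j^B+x_i^Bx_j^A)\big],
\end{aligned}
$$

where $\beta\in(0,1)$ and $0<\mu<\delta$. A *policy* is a price vector $p=(p^A,p^B)\in\mathbb R^{2n}$. Define

$$\delta^\pm:=\frac{\delta\pm\mu}{1\pm\beta},\qquad L^\pm:=I-\delta^\pm G .$$

The parameter $\delta^+$ governs spillovers in total effort $x^A+x^B$, and $\delta^-$ governs spillovers in the imbalance $x^A-x^B$. The difference $\delta^--\delta^+$ has the sign of $\beta\delta-\mu$.

**Assumption 1.** $\max\{\delta^+,\delta^-\}\,\rho(G)<1$.

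Under this assumption, the matrix

$$L:=\begin{pmatrix}I-\delta G&\beta I-\mu G\\ \beta I-\mu G&I-\delta G\end{pmatrix}$$

is positive definite. Each $u_i$ is concave in the cultivator's own efforts, so $x=(x^A,x^B)$ is a Nash equilibrium exactly when

$$x\ge0,\qquad Lx\ge p,\qquad x^\top(Lx-p)=0. \tag{1}$$

These are the optimality conditions for minimizing $\frac12x^\top Lx-p^\top x$ over $x\geq 0$. Hence the equilibrium is unique, and every $x\ge0$ is the equilibrium of the policy $Lx$. Substituting (1) into $u_i$ gives the equilibrium utility

$$u_i=\tfrac12\big[(x_i^A)^2+2\beta x_i^Ax_i^B+(x_i^B)^2\big]. \tag{2}$$

Let $p^0=(p^{A0},p^{B0})$, $x^0=(x^{A0},x^{B0})$ and $u^0$ denote the pre-intervention prices, efforts and utilities.

**Assumption 2.** $p^0>0$ and $x^0>0$.

We adopt both assumptions throughout. They give $p^0=Lx^0$. The planner's net *outlay* under a policy $p$ with equilibrium $x$ is therefore

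$$C:=(p-p^0)^\top x=x^\top L(x-x^0). \tag{3}$$

**Definition 1.** A policy is

- *viable* if $u_i\ge u_i^0$ for all $i$ and $C\le0$;
- a *reform* if $x^B\le x^{B0}$ and $x^B\ne x^{B0}$;
- a *feebate* if $p\neq p^0$, $p^A\ge p^{A0}$ and $0\le p^B\le p^{B0}$.

A feebate is *strictly viable* if $u>u^0$, $x^B<x^{B0}$ and $C<0$.

Feebates use only premiums and penalties, which are the instruments of [1]. Reforms may use any price changes.

The zero-budget policy of [1] is $(p^{A0}+\pi,\;p^{B0}-\pi)$ with $\pi\ge0$. Their budget-penalty sufficiency condition, under which no cultivator loses, reads $\pi\ge p^{B0}-p^{A0}$.

**Proposition 1.** *If $\pi\ge0$, $\pi\ne0$ and $\pi\ge p^{B0}-p^{A0}$, then the policy $(p^{A0}+\pi,\,p^{B0}-\pi)$ has $C>0$.*

This is consistent with the redistribution theorem of [1], whose budget is defined per unit of effort. It shows that the theorem does not provide a policy that balances in cash.

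### Related Works

***Interventions in Network Games:*** The link between equilibria and Katz–Bonacich centralities is due to Ballester, Calvó-Armengol and Zenou [3]. Chen, Zenou and Zhou [2] introduced the two-activity game and its splitting into sums and differences, which we use throughout. The welfare problems in [4, 5, 6] charge the planner a quadratic cost for changing incentives, and [1] bounds the price changes. None of these problems constrains the planner's actual payments. The quadratic form in (3) is familiar from monopoly pricing in networks [7].

***Budget Balance and Pareto Improvements:*** The closest work on cash-balanced network interventions that we know is by Galeotti, Golub, Goyal, Talamàs and Tamuz [8]. They use spectral methods to raise consumer surplus in an oligopoly, without protecting individual firms. Elliott and Golub [9] characterize Pareto efficiency in networks by a spectral radius, in a concave model where a local test suffices. Guesnerie [10] studies small Pareto-improving tax reforms by the kind of duality that we use for Theorem 1(i). The idea that only a large coordinated change may pay is the "big push" of [11]. To our knowledge, the question of Section 1 has not been studied for coupled activities.

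***Techniques:*** We borrow the ground state representation of a quadratic form [12], convexity in the squares of the variables [13], submodular minimization on lattices [14], and minimum-cut formulations [15, 16].

## 3 Feasibility of Self-Financing Interventions

In this section and the next, pre-intervention prices are *uniform*: $p^{A0}=p_0^A\mathbf 1$ and $p^{B0}=p_0^B\mathbf 1$. Post-intervention prices may differ across cultivators. Define two Katz–Bonacich centrality vectors and their ratios by

$$k^\pm:=(L^\pm)^{-1}\mathbf 1,\qquad \Lambda_i:=k_i^-/k_i^+,$$

and let $K:=\operatorname{diag}(1/k_1^+,\dots,1/k_n^+)$.

**Definition 2.** The *specialization index* of the network is

$$\Lambda:=\rho\big((L^-)^{-1}K\big)=\max_{v\ne0}\frac{v^\top Kv}{v^\top L^-v}.$$

On a $q$-regular network, $\Lambda=\Lambda_i=(1-\delta^+q)/(1-\delta^-q)$ for all $i$.

**Theorem 1.** *Suppose that pre-intervention prices are uniform.*

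*(i) If $(\beta\delta-\mu)(p_0^A-p_0^B)>0$, then viable reforms exist arbitrarily close to $p^0$. If also $p_0^A\ge\beta p_0^B$, which is automatic when $\mu<\beta\delta$, they can be taken to be strictly viable feebates.*

*(ii) If $\mu=\beta\delta$, or if $\mu>\beta\delta$ and $p_0^A\ge p_0^B$, then no reform and no feebate is viable.*

*(iii) Let $\mu<\beta\delta$ and $p_0^A=p_0^B$. If $\Lambda>2$, then a strictly viable feebate exists. If $\Lambda\le2$, then no reform and no feebate is viable.*

When $\mu<\beta\delta$, spillovers reward specialization more than they reward total effort, so the planner can earn money by making cultivators more specialized. Locally, this helps the forest only if they already lean towards the sustainable activity. When $\mu>\beta\delta$, the planner earns money by making them less specialized, which helps only if they lean the other way.

Thus the condition $\mu<\beta\delta$, which makes premiums effective on every network [1, Theorem 1], is the unfavorable one for self-financing when the unsustainable good is better paid.

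At equal prices the first-order effects vanish. Inducing a small imbalance $v$, suitably normalized, costs $v^\top L^-v$ and raises the utility of cultivator $i$ by $v_i^2/2$. The planner can take this gain back by reducing total effort, and recovers $\frac12v^\top Kv$ in doing so. This explains the threshold $2$.

**Remark 1.** For $\mu<\beta\delta$, the proof of (i) uses only $x^{A0}>x^{B0}$, so it also covers non-uniform prices with this property. Under the feebate that it constructs, *every* cultivator pays more in penalties than it receives in premiums and is nevertheless strictly better off.

## 4 Overcoming a Price Gap

It remains to treat $\mu<\beta\delta$ and $p_0^A<p_0^B$. This is the situation that motivates [1], in which certification costs exceed premiums. Here every viable feebate is a reform (Lemma 1 below), so the impossibility statements of this section also cover feebates.

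Define the *price gap* $\varepsilon$ and the angle $\alpha$ by

$$\varepsilon:=\frac{p_0^B-p_0^A}{p_0^B+p_0^A},\qquad \cos2\alpha=\beta,\quad \alpha\in(0,\pi/4).$$

For $\ell>1$, let

$$\Psi(\ell):=\max_{0\le\theta\le\alpha}\Big[\theta-2\arctan\frac{\tan\theta}{\ell}\Big],\qquad E(\ell):=\frac{\tan\alpha\,\tan\Psi(\ell)}{\ell}.$$

Since $\tan(\theta/2)/\tan\theta$ is less than $1/2$ and tends to $1/2$ as $\theta\downarrow0$, both functions are positive exactly when $\ell>2$. Finally, let

$$\varepsilon^*(\beta):=\max_{0\le\psi\le\alpha}\ \tan\psi\,\tan\frac{\alpha-\psi}{2}.$$

**Theorem 2.** *Suppose that $\mu<\beta\delta$. There is a number $\varepsilon_G\ge0$, depending only on $G,\beta,\delta,\mu$, for which the following hold at all uniform pre-intervention prices with $\varepsilon>0$.*

*(i) A viable reform exists if $\varepsilon<\varepsilon_G$, and none exists if $\varepsilon>\varepsilon_G$. We have $\varepsilon_G>0$ if and only if $\Lambda>2$. In that case, strictly viable feebates exist for all small enough $\varepsilon$.*

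*(ii) Under every viable reform, some cultivator $i$ with $\Lambda_i>2$ more than reverses its allocation of effort:*

$$\frac{x_i^A}{x_i^A+x_i^B}>\frac{x_i^{B0}}{x_i^{A0}+x_i^{B0}}>\frac12 .$$

*(iii) $\varepsilon_G\le\max_iE(\Lambda_i)$, with equality on regular networks.*

*(iv) $\varepsilon_G\le\varepsilon^*(\beta)<0.0826$. On every connected regular network there are $\delta$ and $\mu$ with $\mu<\beta\delta$ for which $\varepsilon_G=\varepsilon^*(\beta)$ and the ban $(p^{A0},0)$ is viable at $\varepsilon=\varepsilon^*(\beta)$.*

Assertion (ii) rules out gradual reform: the small steps on the way to a viable reform are not themselves viable. Assertion (iv) gives a limit that requires no knowledge of the network. Together with Theorem 1(ii), it shows that no reform is viable when $\mu\le\beta\delta$ and $p_0^A\le0.847\,p_0^B$. For $\beta=0.2$ we have $\varepsilon^*\approx0.0617$, which corresponds to $p_0^A\approx0.884\,p_0^B$.

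For example, take a $4$-regular network with $\beta=0.2$, $\delta=0.21$, $\mu=0.02$, $p_0^A=0.9$ and $p_0^B=1$. Initially, each cultivator has efforts $(2.14,\,4.64)$ and utility $15.06$. No small reform is viable. Yet a ban on the better-paid activity costs nothing and leads to efforts $(5.625,\,0)$ and utility $15.82$.

The following test needs only the spectral radius.

**Corollary 1.** *Suppose that $\mu\le\beta\delta$, that pre-intervention prices are uniform with $p_0^A\le p_0^B$, and that $(2\delta^--\delta^+)\rho(G)<1$. Then no reform and no feebate is viable. This holds even if $G$ is disconnected.*

## 5 Optimal Policies

We now allow non-uniform pre-intervention prices and ask for the cheapest way to meet given environmental targets. For caps $0\le\tau\le x^{B0}$, consider

$$\boldsymbol P_{\rm S}(\tau):\qquad \text{Minimize } C\quad\text{such that}\quad u\ge u^0,\quad x^B\le\tau .$$

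The minimum is over all policies, so the solution may tax either good. By (2) and (3), we can treat $x\geq 0$ as the decision variable.

As [1] observes, the game is not supermodular in the efforts. However, consider the coordinates

$$m:=x^A+\beta x^B,\qquad c:=-x^B,$$

where $m_i$ is the marginal cost of sustainable effort before spillovers.

**Lemma 1.** *Suppose that $\mu\le\beta\delta$.*

*(i) The form $x^\top Lx$, and hence $C$, is submodular in $(m,c)$.*

*(ii) Every feebate has $x^B\le x^{B0}$. Every viable policy $p\ne p^0$ with $x^B\le x^{B0}$ is a reform.*

The monotonicity in (ii) also appears in [1] for $\mu<\beta\delta$, and we include a short proof. The decisive point for us is that the non-convex constraints $u\ge u^0$ define a lattice in the same coordinates.

Let $W^0:=\sum_iu_i^0$ and $\kappa:=1-\delta^-\rho(G)$.

**Theorem 3.** *Suppose that $\mu\le\beta\delta$ and $0\le\tau\le x^{B0}$.*

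*(i) Let $\eta\in(0,1]$ and $J:=\lceil64\sqrt{n/\kappa}\,/\eta\rceil$. One minimum cut in a graph with $2nJ+2$ nodes yields a feasible solution of $\boldsymbol P_{\rm S}(\tau)$ whose outlay exceeds the optimum by at most $\eta W^0$.*

*(ii) $\boldsymbol P_{\rm S}(\tau)$ has an optimal solution that is greatest in $(m,c)$. When the caps are tightened, every cultivator's sustainable effort in this solution weakly rises and its unsustainable effort weakly falls.*

The number of arithmetic operations is polynomial in $n$, $1/\eta$ and $1/\kappa$. With $\tau=x^{B0}$, the algorithm returns a viable reform whenever some viable reform has a cash surplus above $\eta W^0$. In particular, it finds the large reforms of Theorem 2 whenever they have such a surplus.

## 6 Implications for the Palm Oil Case Study

The main experiments of [1] use $\beta=0.2$, $\delta=0.1$ and $\mu=0.01$, for which Corollary 1 applies when $\rho(G)<7.5$. The spectral radius of their Indonesian network is not reported. However, they also use $(\beta,\delta,\mu)=(0.4,0.18,0.04)$, and Assumption 1 then forces $\rho(G)<30/7$.

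Hence, under Assumption 2, no reform is viable at their lowest reported price ratio, $p_0^A=0.97\,p_0^B$. At their highest ratio, $p_0^A=1.05\,p_0^B$, every component with at least two cultivators has a strictly viable feebate. Table 1 summarizes the general picture.

**Table 1: Existence of a viable reform (connected network, uniform pre-intervention prices)**

| | $p_0^A>p_0^B$ | $p_0^A=p_0^B$ | $p_0^A<p_0^B$ |
|---|---|---|---|
| $\mu<\beta\delta$ | always | iff $\Lambda>2$ | for $\varepsilon<\varepsilon_G$, not for $\varepsilon>\varepsilon_G$; never small |
| $\mu=\beta\delta$ | never | never | never |
| $\mu>\beta\delta$ | never | never | always |

## 7 Conclusion

Network effects can pay for a move towards sustainability that hurts no one. For uniform pre-intervention prices, we have determined when they do. With weak cross-activity effects and a worse-paid sustainable good, the network must reward specialization strongly, the price gap must be small, and the reform must be large.

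We do not have a closed form for $\varepsilon_G$ on irregular networks, and we have not shown that feebates suffice for every $\varepsilon<\varepsilon_G$. The complexity of $\boldsymbol P_{\rm S}$ for $\mu>\beta\delta$ is also left open.

## Appendix A: Auxiliary Lemmas

Let $\sigma:=\tan\alpha=\sqrt{(1-\beta)/(1+\beta)}$, and put

$$y:=(x^A+x^B)\cos\alpha,\quad z:=(x^A-x^B)\sin\alpha,\quad s:=\frac{p^A+p^B}{2\cos\alpha},\quad d:=\frac{p^A-p^B}{2\sin\alpha}.$$

Direct substitution gives $p_i^Ax_i^A+p_i^Bx_i^B=s_iy_i+d_iz_i$ and

$$2u_i=y_i^2+z_i^2,\qquad C=y^\top L^+(y-y^0)+z^\top L^-(z-z^0). \tag{4}$$

We also use the following translations.

- $x\ge0$ if and only if $|z|\le\sigma y$, and $x^B$ is a positive multiple of $\sigma y-z$.
- $p^A=(s+\sigma d)\cos\alpha$ and $p^B=(s-\sigma d)\cos\alpha$.
- $p=Lx$ if and only if $L^+y=s$ and $L^-z=d$.

Since $(Lx)^A-(Lx)^B=2\sin\alpha\,L^-z$, condition (1) gives

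$$(L^-z)_i\ge d_i\quad\text{whenever }x_i^B>0. \tag{5}$$

For uniform prices we write $s^0=s_0\mathbf 1$ and $d^0=d_0\mathbf 1$. Then $y^0=s_0k^+$, $z^0=d_0k^-$ and $d_0=-\varepsilon s_0/\sigma$.

The matrices $N^\pm:=(L^\pm)^{-1}=\sum_{j\ge0}(\delta^\pm G)^j$ are symmetric and, by connectedness, positive. Every entry of $N^--N^+$, and hence every $\Lambda_i-1$, has the sign of $\beta\delta-\mu$.

**Lemma 2.**

*(a) If $u_i\ge u_i^0$ and $x_i^B\le x_i^{B0}$, then $x_i^A\ge x_i^{A0}$.*

*(b) If $v\in\mathbb R^n$ satisfies $(L^-v)_i\ge0$ whenever $v_i<0$, then $v\ge0$.*

*(c) Every viable reform and every viable feebate has $z\ge z^0$ and $x\ne x^0$.*

*Proof.* (a) The right-hand side of (2) is non-decreasing in $x_i^B$ and strictly increasing in $x_i^A$.

(b) Write $v=v_+-v_-$ in positive and negative parts. Then

$$0\le v_-^\top L^-v=-\delta^-v_-^\top Gv_+-v_-^\top L^-v_-.$$

Since $L^-$ is positive definite, $v_-=0$.

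(c) For reforms this follows from (a). For a feebate, $x\ne x^0$ because, by (1), $p^0$ is the only policy with equilibrium $x^0$. If $z_i<z_i^0$, then $x_i^B>0$ by (a). So (5) gives $(L^-z)_i\ge d_i\ge d_i^0=(L^-z^0)_i$. Now apply (b) to $z-z^0$. ∎

**Lemma 3.** *We have $L^\pm\succeq\operatorname{diag}(1/k_i^\pm)$. For uniform pre-intervention prices, every policy satisfies, with $e:=y-y^0$ and $v:=z-z^0$,*

$$C=\sum_i\frac{u_i-u_i^0}{k_i^+}+e^\top\big(L^+-\tfrac12K\big)e+v^\top\big(L^--\tfrac12K\big)v-d_0\sum_i(\Lambda_i-1)v_i \tag{6}$$

*and*

$$C\ge\sum_iC_i,\qquad C_i:=\frac{y_i(y_i-y_i^0)}{k_i^+}+\frac{z_i(z_i-z_i^0)}{k_i^-}. \tag{7}$$

*Equality holds in (7) if $G$ is regular and $y$ and $z$ are constant vectors.*

*Proof.* The equation $L^\pm k^\pm=\mathbf 1$ says that $1/k_i^\pm=1-\delta^\pm\sum_jg_{ij}k_j^\pm/k_i^\pm$. Hence, for every $w\in\mathbb R^n$,

$$w^\top L^\pm w-\sum_i\frac{w_i^2}{k_i^\pm}=\delta^\pm\sum_{i<j}g_{ij}k_i^\pm k_j^\pm\Big(\frac{w_i}{k_i^\pm}-\frac{w_j}{k_j^\pm}\Big)^2\ge0 .$$

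This proves the first claim. It also gives (7) and its equality case, because $L^+y^0=s_0\mathbf 1=(y_i^0/k_i^+)_i$ and $L^-z^0=d_0\mathbf 1=(z_i^0/k_i^-)_i$.

For (6), subtract the following two consequences of (4):

$$C=s_0\mathbf 1^\top e+e^\top L^+e+d_0\mathbf 1^\top v+v^\top L^-v,$$

$$\sum_i\frac{u_i-u_i^0}{k_i^+}=s_0\mathbf 1^\top e+\tfrac12e^\top Ke+d_0\sum_i\Lambda_iv_i+\tfrac12v^\top Kv.\qquad∎$$

Neither lemma uses connectedness.

## Appendix B: Proof of Proposition 1

We have $p^A-p^B=p^{A0}-p^{B0}+2\pi\ge\pi$. So $d\ge0$, and $d_i>0$ whenever $\pi_i>0$. If $z_i<0$, then $x_i^B>0$, and (5) gives $(L^-z)_i\ge0$. Thus $z\ge0$ by Lemma 2(b).

Suppose that $\pi_i>0$ and $z_i=0$, so that $x_i^A=x_i^B$. If both efforts vanish, then $(Lx)_i^A\le0<p_i^A$, contradicting (1). If both are positive, then (5) gives $0<d_i\le(L^-z)_i=-\delta^-(Gz)_i\le0$, which is impossible.

Hence $z_i>0$ whenever $\pi_i>0$, and $C=\pi^\top(x^A-x^B)>0$. ∎

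## Appendix C: Proof of Theorem 1

**(i)** We move the efforts to $(y^0+t\dot y,\,z^0+t\dot z)$ for small $t>0$, using the policy $Lx$. The prices then move at the rates $\dot s=L^+\dot y$ and $\dot d=L^-\dot z$. We obtain a viable reform, with all inequalities strict, if

$$y_i^0\dot y_i+z_i^0\dot z_i>0\ \ \text{for all }i,\qquad \sigma\dot y<\dot z,\qquad \dot C=(y^0)^\top\dot s+(z^0)^\top\dot d<0. \tag{8}$$

It is a feebate if also $|\dot s|<\sigma\dot d$.

*Case 1: $\mu<\beta\delta$ and $p_0^A>p_0^B$.* Here $z^0>0$. Let $T$ be the diagonal matrix with entries $t_i:=z_i^0/y_i^0\in(0,\sigma)$, and let $X:=TN^-T^{-1}-N^+$. For every non-zero $\nu\ge0$,

$$\nu^\top X\nu=\sum_{i,j}\nu_i\nu_j\Big[\frac12\Big(\frac{t_i}{t_j}+\frac{t_j}{t_i}\Big)N_{ij}^--N_{ij}^+\Big]>0 .$$

Ville's theorem of the alternative (see [17]) states that either $Xh>0$ for some $h>0$, or $X^\top\nu\le0$ for some non-zero $\nu\ge0$. The display excludes the second alternative, so such an $h$ exists.

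Take $\dot d=T^{-1}h$ and $\dot s=-(1+\eta)h$ with $\eta>0$. At $\eta=0$ we have

$$y_i^0\dot y_i+z_i^0\dot z_i=y_i^0(Xh)_i>0,\qquad \dot y<0<\dot z,\qquad |\dot s|=T\dot d<\sigma\dot d.$$

These inequalities persist for small $\eta$. The payment to cultivator $i$ changes at the rate $y_i^0\dot s_i+z_i^0\dot d_i=-\eta y_i^0h_i<0$. This proves (8), and also Remark 1.

*Case 2: $\mu>\beta\delta$ and $p_0^A<p_0^B$.* Here $z^0<0$ and $k^-<k^+$. Take $\dot y=(1+\eta)|z^0|$ and $\dot z=y^0$, with $\eta>0$ small. Then $y_i^0\dot y_i+z_i^0\dot z_i=\eta y_i^0|z_i^0|>0$. Next, $\sigma\dot y<\dot z$, because $|z^0|<\sigma y^0$ and $\sigma<1$. Finally,

$$\dot C=s_0\mathbf 1^\top\dot y+d_0\mathbf 1^\top\dot z=s_0|d_0|\sum_i\big((1+\eta)k_i^--k_i^+\big)<0.$$

This proves (8).

Now suppose that $p_0^A\ge\beta p_0^B$, which is equivalent to $|d_0|\le\sigma s_0$. Let $\gamma:=\delta^+-\delta^->0$. At $\eta=0$ we have $\dot s=|d_0|\mathbf 1-\gamma G|z^0|$ and $\dot d=s_0\mathbf 1+\gamma Gy^0$. Therefore

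$$\sigma\dot d\pm\dot s=(\sigma s_0\pm|d_0|)\mathbf 1+\gamma G(\sigma y^0\mp|z^0|)>0,$$

and this persists for small $\eta$.

**(ii)** Consider a viable reform or feebate. By Lemma 2(c), $v\ge0$ and $(e,v)\ne0$. Since $\mu\ge\beta\delta$, we have $\Lambda_i\le1$, so Lemma 3 gives $L^\pm\succeq K$. The last term of (6), with its sign, is zero if $\mu=\beta\delta$ and non-negative if $d_0\ge0$. Hence $C\ge\frac12e^\top Ke+\frac12v^\top Kv>0$, a contradiction.

**(iii)** We first prove a statement that we also need for Theorem 2:

$$\text{if }\mu<\beta\delta,\ p_0^A\le p_0^B\text{ and }\Lambda\le2,\text{ then no reform or feebate is viable.} \tag{9}$$

Suppose that one is viable. We have $L^-\succeq\frac12K$, $L^+\succeq K$, $\Lambda_i>1$, $d_0\le0$ and $v\ge0$. So all four terms of (6) are non-negative, and $C\le0$ forces them to vanish. Thus $e=0$ and $u=u^0$. If $d_0<0$, the last term gives $v=0$. If $d_0=0$, then $u_i-u_i^0=v_i^2/2$, and again $v=0$. This contradicts $x\ne x^0$.

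Now let $d_0=0$ and $\Lambda>2$. The positive matrix $N^-K$ has a Perron vector $w>0$, which satisfies $L^-w=\Lambda^{-1}Kw$. Fix $0<\eta<1-2/\Lambda$, and for small $t>0$ take

$$z=tw,\qquad y_i=y_i^0-(1-\eta)\frac{t^2w_i^2}{2y_i^0}.$$

By (4) and $s_0/y_i^0=1/k_i^+$,

$$u_i-u_i^0\ge\tfrac12\eta t^2w_i^2>0,\qquad C=t^2\,w^\top Kw\Big(\frac1\Lambda-\frac{1-\eta}2\Big)+O(t^4)<0 .$$

Also $x^B<x^{B0}$, since $y<y^0$ and $z>0$. The prices satisfy $d=t\Lambda^{-1}Kw>0$ and $s-s^0=O(t^2)$. Hence $p^A>p^{A0}$ and $0<p^B<p^{B0}$ for small $t$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

Multiplying all prices by a positive constant multiplies all efforts by that constant. We may therefore fix $s_0$ and vary only $\varepsilon$. Assumption 2 holds exactly when $\varepsilon\max_i\Lambda_i<\sigma^2$. Let $\varepsilon_G$ be the supremum of the gaps $\varepsilon>0$ in this range that admit a viable reform, and let $\varepsilon_G=0$ if there are none.

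**(i)** Let $(y,z)$ be a viable reform at gap $\varepsilon$, and let $t\in(0,1)$. At gap $t\varepsilon$, the pre-intervention efforts are $(y^0,tz^0)$. We claim that

$$y_i':=\sqrt{(1-t^2)(y_i^0)^2+t^2y_i^2},\qquad z':=tz$$

is a viable reform at gap $t\varepsilon$.

*Efforts and utilities.* The efforts are non-negative because $|z'|\le t\sigma y\le\sigma y'$. By (4), each utility gain is $t^2$ times the original gain.

*Outlay.* The Cauchy–Schwarz inequality gives

$$y_i'y_j'\ge(1-t^2)y_i^0y_j^0+t^2y_iy_j,\qquad y_i'\ge(1-t^2)y_i^0+t^2y_i.$$

So the function $C^+(y):=\sum_iy_i^2-\delta^+\sum_{i,j}g_{ij}y_iy_j-s_0\sum_iy_i$ satisfies

$$C^+(y')\le(1-t^2)C^+(y^0)+t^2C^+(y)=t^2C^+(y).$$

This is the first term of $C$ in (4). The second term is multiplied by exactly $t^2$. Hence the new outlay is at most $t^2C\le0$.

*Unsustainable effort.* We have $y_i'-y_i^0=t\lambda_i(y_i-y_i^0)$, where $\lambda_i:=t(y_i+y_i^0)/(y_i'+y_i^0)$. Since $y_i'\ge ty_i$, we have $\lambda_i\in(0,1)$. Using $x^B\le x^{B0}$ and $z\ge z^0$, we get

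$$\sigma(y_i'-y_i^0)\le t\lambda_i(z_i-z_i^0)\le z_i'-tz_i^0 .$$

The last inequality is strict when $z_i>z_i^0$. By Lemma 2(a), this happens for every $i$ with $x_i^B<x_i^{B0}$. The claim follows, and with it the threshold property.

If $\Lambda\le2$, then $\varepsilon_G=0$ by (9). If $\Lambda>2$, the policy constructed for Theorem 1(iii) satisfies all its defining inequalities strictly at $\varepsilon=0$. These inequalities are continuous in $p^0$, so the same policy is a strictly viable feebate for small $\varepsilon>0$.

**(ii)** Consider a viable reform. Cultivators whose efforts are unchanged have $C_i=0$. So by (7), some cultivator $i$ has changed efforts and $C_i\le0$. Write

$$(y_i^0,z_i^0)=r_0(\cos\psi,-\sin\psi),\qquad (y_i,z_i)=r(\cos\theta,\sin\theta),$$

where $0<\psi<\alpha$, $|\theta|\le\alpha$ and

$$\tan\psi=\varepsilon\Lambda_i/\sigma. \tag{10}$$

The inequality $u_i\ge u_i^0$ gives $r\ge r_0$. Together with $z_i\ge z_i^0$, this gives $\theta\ge-\psi$. Now

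$$k_i^+C_i=r(r-r_0)\Big(\cos^2\theta+\frac{\sin^2\theta}{\Lambda_i}\Big)+rr_0f(\theta),$$

where

$$
\begin{aligned}
f(\theta)&:=\cos\theta(\cos\theta-\cos\psi)+\frac{\sin\theta(\sin\theta+\sin\psi)}{\Lambda_i}\\
&=2\sin\frac{\theta+\psi}2\,\cos\frac{\theta-\psi}2\,\cos\theta\,\Big[\frac{\tan\theta}{\Lambda_i}-\tan\frac{\theta-\psi}2\Big].
\end{aligned}\tag{11}
$$

If $\theta=-\psi$, then $r>r_0$ and $C_i>0$. So $\theta>-\psi$, and the bracket in (11) must be non-positive. For $-\psi<\theta\le0$ the bracket is positive, because $\tan\frac{\theta-\psi}2<\tan\theta\le\tan\theta/\Lambda_i$. Therefore $\theta>0$ and

$$\psi\le\theta-2\arctan\frac{\tan\theta}{\Lambda_i}\le\Psi(\Lambda_i). \tag{12}$$

In particular, $\theta>\psi$ and $\Lambda_i>2$. The two shares in (ii) equal $\frac12(1+\tan\theta/\sigma)$ and $\frac12(1+\tan\psi/\sigma)$, which proves the assertion.

**(iii)** Equations (10) and (12) give $\varepsilon\le E(\Lambda_i)$, which proves the bound.

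Conversely, let $G$ be regular and $0<\varepsilon\le E(\Lambda)$. All cultivators have the same $r_0$ and $\psi$, and $\psi\le\Psi(\Lambda)<\alpha$, so Assumption 2 holds. Let $\theta$ attain the maximum in $\Psi(\Lambda)$, and move every cultivator to $r_0(\cos\theta,\sin\theta)$.

Utilities are unchanged. Unsustainable effort falls from $r_0\sin(\alpha+\psi)/\sin2\alpha$ to $r_0\sin(\alpha-\theta)/\sin2\alpha$. Since (12) holds, $f(\theta)\le0$. The equality case of (7) then gives $C\le0$.

**(iv)** Let $\ell>2$. Let $\theta$ attain the maximum in $\Psi(\ell)$, and write $\Psi(\ell)=t\theta$ with $t\in(0,1)$. Then $\tan\theta/\ell=\tan((1-t)\theta/2)$, so

$$E(\ell)=\sigma H(\theta),\qquad H(\xi):=\frac{\tan(t\xi)\tan((1-t)\xi/2)}{\tan\xi}.$$

The function $g(\xi):=2\xi/\sin2\xi$ takes values in $[1,\pi/2]$ on $(0,\pi/4]$. On this interval,

$$\xi H'(\xi)/H(\xi)=g(t\xi)+g((1-t)\xi/2)-g(\xi)\ge2-\pi/2>0 .$$

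Hence $E(\ell)\le\sigma H(\alpha)\le\varepsilon^*(\beta)$, and (iii) gives $\varepsilon_G\le\varepsilon^*(\beta)$.

The maximum defining $\varepsilon^*$ increases with $\alpha$, and its maximizer solves $\sin2\psi=2\sin(\alpha-\psi)$. At $\alpha=\pi/4$, this gives $\sin2\psi=\sqrt3-1$ and the value $0.08255\ldots<0.0826$.

For attainment, let $\psi^*$ be the maximizer and put $\ell^*:=\sigma/\tan\frac{\alpha-\psi^*}2>2$. On a $q$-regular network, choose $\delta$ and $\mu$ so that

$$\delta^+q=1-\eta,\qquad \delta^-q=1-\eta/\ell^*.$$

For small $\eta>0$, we have $0<\mu<\beta\delta$, Assumption 1 holds, and $\Lambda=\ell^*$. At $\varepsilon=\varepsilon^*(\beta)$, equation (10) gives $\psi=\psi^*$, and (11) gives $f(\alpha)=0$.

So the profile with $\theta=\alpha$ and $r=r_0$, namely $x^A=r_0\mathbf 1$ and $x^B=0$, leaves utilities unchanged and has $C=0$. By symmetry, $C=0$ means that $(Lx)^A=p^{A0}$. Moreover, $(Lx)^B=(\beta-\mu q)r_0\mathbf 1>0$, since $\mu q<\beta\delta q<\beta\delta^-q<\beta$. By (1), this profile is the equilibrium of the ban $(p^{A0},0)$. ∎

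**Proof of Corollary 1.** Since $L^+\succeq K$ and $\delta^-\ge\delta^+$,

$$\Lambda\le\max_{w\ne0}\frac{w^\top L^+w}{w^\top L^-w}=\frac{1-\delta^+\rho(G)}{1-\delta^-\rho(G)}<2 .$$

Thus both quadratic forms in (6) are positive definite. For a viable reform or feebate, the other two terms are non-negative, because $\Lambda_i\ge1$, $d_0\le0$ and $v\ge0$. Since $(e,v)\ne0$, we get $C>0$, a contradiction. ∎

## Appendix E: Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** (i) Substituting $x^A=m+\beta c$ and $x^B=-c$ gives $2u_i=m_i^2+(1-\beta^2)c_i^2$ and

$$
\begin{aligned}
x^\top Lx={}&\sum_i\big[m_i^2+(1-\beta^2)c_i^2\big]\\
&-\sum_{i,j}g_{ij}\big[\delta m_im_j+(\beta\delta-\mu)(m_ic_j+c_im_j)+(\delta+\beta^2\delta-2\beta\mu)c_ic_j\big].
\end{aligned}\tag{13}
$$

When $\mu\le\beta\delta$, every product of two distinct variables has a non-positive coefficient. This is submodularity.

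(ii) Write $\omega=(m,c)$ and $F_p(\omega):=\frac12x^\top Lx-p^\top x$. We have $p^\top x=(p^A)^\top m+(\beta p^A-p^B)^\top c$, and a feebate weakly raises both coefficient vectors. Let $\omega$ be the unique minimizer of $F_p$ on $\{c\le0\}$. The pre-intervention point $\omega^0$ minimizes $F_{p^0}$, so

$$F_p(\omega\vee\omega^0)-F_p(\omega)\le F_p(\omega^0)-F_p(\omega\wedge\omega^0)\le F_{p^0}(\omega^0)-F_{p^0}(\omega\wedge\omega^0)\le0 .$$

By uniqueness, $\omega\ge\omega^0$. Hence $x^B\le x^{B0}$ and $x^A\ge x^{A0}>0$. So $\omega$ also minimizes $F_p$ over $x\ge0$, and it is the equilibrium.

Finally, suppose that a viable policy $p\ne p^0$ has $x^B=x^{B0}$. Then $x-x^0$ is non-zero, and it is non-negative by Lemma 2(a). Therefore

$$C=(p^0)^\top(x-x^0)+(x-x^0)^\top L(x-x^0)>0,$$

a contradiction. ∎

**Proof of Theorem 3.** We first show that the feasible set is

$$-\tau_i\le c_i\le0,\qquad m_i\ge\varphi_i(c_i):=\sqrt{2u_i^0-(1-\beta^2)c_i^2}\qquad\text{for all }i. \tag{14}$$

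Feasible efforts satisfy (14) because $m\ge0$. Conversely, (14) and $\tau\le x^{B0}$ imply $m\ge m^0$ and $c\ge c^0$, so $x^A\ge x^{A0}>0$. Each $\varphi_i$ is non-decreasing on $[-\tau_i,0]$, so (14) is closed under $\vee$ and $\wedge$. It is also closed and non-empty, and $C$ is coercive. Hence the optimal solutions form a non-empty compact set.

**(i)** Let $\|x\|^2:=\sum_i[m_i^2+(1-\beta^2)c_i^2]$, let $\|x\|_L^2:=x^\top Lx$, and let $R:=\|x^0\|=\sqrt{2W^0}$. In the coordinates $(y,z)$ we see that $\kappa\|x\|^2\le\|x\|_L^2\le2\|x\|^2$. Also,

$$C=\|x-x^0/2\|_L^2-\tfrac14\|x^0\|_L^2.$$

The point with $c=0$ and $m_i=\sqrt{2u_i^0}$ is feasible and has norm $R$. So an optimal $x^*$ satisfies

$$\|x^*-x^0/2\|_L\le3R/\sqrt2,\qquad \|x^*\|\le M:=3R/\sqrt\kappa .$$

Restrict the problem to the grid $m_i=a_iM/J$, $c_i=-(1-b_i/J)\tau_i$, with $a_i,b_i\in\{0,\dots,J\}$. Rounding $m^*$ up and $c^*$ down preserves (14). It moves $x^*$ by at most

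$$D:=\frac{4R\sqrt{n/\kappa}}{J}\le R$$

in the norm $\|\cdot\|$, because $\sqrt nM+R\le4R\sqrt{n/\kappa}$. The outlay therefore rises by at most

$$2\cdot\frac{3R}{\sqrt2}\cdot\sqrt2D+2D^2\le8RD=\frac{64W^0\sqrt{n/\kappa}}{J}\le\eta W^0 .$$

To solve the grid problem, introduce binary variables $\xi_{ij}$ and $\zeta_{ij}$, for $1\le j\le J$, that indicate $a_i\ge j$ and $b_i\ge j$. Put $\zeta_{i0}:=1$. The constraints become

$$\xi_{i,j+1}\le\xi_{ij},\qquad \zeta_{i,j+1}\le\zeta_{ij},\qquad \zeta_{ij}\le\xi_{i,a(i,j)}\quad(0\le j\le J).$$

Here $a(i,j)$ is the least $a$ with $aM/J\ge\varphi_i(-(1-j/J)\tau_i)$. It lies in $\{1,\dots,J\}$ because $0<\varphi_i\le M$.

Under these constraints, any function of a single $m_i$ or $c_i$ is affine in the binary variables. Each of $m_i$ and $c_i$ is itself affine with non-negative coefficients. By (13), $C$ is therefore a quadratic function of binary variables whose quadratic coefficients are non-positive. Such a function is minimized by one minimum cut, in a graph with a source, a sink and one node per variable [15]. The order constraints become arcs of infinite capacity, as in [16].

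**(ii)** Let $\tau'\le\tau$, and let $\omega$ and $\omega'$ be optimal for $\tau$ and $\tau'$, respectively. By (14), $\omega\wedge\omega'$ is feasible for $\tau$ and $\omega\vee\omega'$ is feasible for $\tau'$. Submodularity gives

$$C(\omega\vee\omega')\le C(\omega')+C(\omega)-C(\omega\wedge\omega')\le C(\omega').$$

Hence $\omega\vee\omega'$ is optimal for $\tau'$. Taking $\tau'=\tau$ shows that the compact optimal set is closed under $\vee$, so it has a greatest element. For general $\tau'\le\tau$, the greatest optimal solution for $\tau'$ dominates $\omega$. Since $x^A=m+\beta c$ and $x^B=-c$, the assertion follows. ∎
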